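\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Sharp Noise Bound for Global Stability of the Regularized\\ Reinforcement-Learning Flow in the Logistic Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a learning rule reaches the same weights from every initialization depends on both the rule and the input distribution. Schmid and Murray derived flow equations for supervised learning (SL) and reinforcement learning (RL) in a nonlinear perceptron, replacing the logistic sigmoid by an error function, and analyzed their fixed points for isotropic noise. Here, we study these flows for two equally likely Gaussian classes with means $\pm\bmu$ and an arbitrary common covariance. For any positive weight decay, we prove that the error-function RL flow has a unique, globally stable fixed point. The same holds for the logistic RL flow whenever the noise variance along $\bmu$ is at most $7|\bmu|^2$. The constant $7$ is optimal, since bistable tasks exist arbitrarily close above it. Without weight decay, neither RL flow has a fixed point, which corrects the earlier statement. For isotropic noise and initial alignment in $[0,1)$, we also prove that more noise strictly speeds up alignment under SL at every noise level, extending an earlier first-order calculation.
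\end{abstract}

\section*{Introduction}

When the learning rate is small, the weights of a network follow a deterministic flow. The fixed points of this flow determine what is learned and whether the outcome depends on the initial weights. For a perceptron trained with the cross-entropy loss, convexity largely settles these questions. The expected reward maximized by REINFORCE \citep{williams} is not concave, so RL requires other arguments even for a single neuron.

One line of work treats supervised objectives. For Gaussian classes with a common positive definite covariance, the population logistic risk has a unique minimizer in the Bayes-optimal direction \citep[Lemma~1]{buna}. Among nonconvex losses, the unregularized squared loss of a well-specified classifier has a unique stationary point \citep{mbm}, and stationary points of a sigmoid loss on the sphere lie near an optimal halfspace for well-behaved inputs \citep{dktz}. Another line treats policy gradients, for tabular policies \citep{mei}, bandits with linear features \citep{lin}, and the student-teacher perceptron \citep{patel}. These results do not determine the number of fixed points of regularized RL on overlapping Gaussian classes.

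The closest work, and our starting point, is that of \citet{sm}. After replacing the logistic sigmoid by an error function, they state that the SL and RL flows have a unique, globally stable fixed point if either the regularization or the input noise is positive. Their proof treats isotropic noise without regularization. It is carried out for SL, with RL described as analogous. They also expand the instantaneous rate of alignment to first order in the noise variance and find that noise speeds up SL. A related one-step benefit of noise appears in \citet{tamkin}.

Here, we extend the RL fixed-point theorem to classes with an arbitrary common covariance, in any dimension and for any positive regularization. For the error function, no condition on the covariance is needed. For the logistic sigmoid, we find the largest bound on the noise along the coding direction that guarantees uniqueness for all such covariances: $\sigma_\parallel^2\le7|\bmu|^2$. Beyond this bound, the error-function approximation can change the number of attractors. We also show that positive regularization is necessary for RL to have a fixed point. Finally, for isotropic noise and nonnegative initial alignment, we replace the first-order result on SL learning speed by a comparison of entire learning curves at arbitrary noise levels.

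\section*{Scale-mixture approach for describing weight evolution}

The labels $y=\pm1$ are equally likely, and the input is $\bx\sim\mathcal N(y\bmu,\bS)$ in $\RR^d$, with $\bmu\ne0$ and $\bS$ positive semidefinite. Thus $\bz=y\bx\sim\mathcal N(\bmu,\bS)$. The noise variance along the coding direction is
\[
\sigma_\parallel^2=\bmu\cdot\bS\bmu/|\bmu|^2 .
\]
With regularization $\lambda\ge0$, the flow equations of \citet{sm} are
\begin{equation}\label{flow}
\frac{d\bw}{dt}=\bF(\bw)=\langle g(\bw\cdot\bz)\,\bz\rangle-\lambda\bw,
\qquad
g(m)=\begin{cases}\phi(-m)&\text{for SL},\\ 2\phi(m)\phi(-m)&\text{for RL},\end{cases}
\end{equation}
where $\langle\cdot\rangle$ averages over $\bz$. We consider the \emph{logistic} sigmoid $\phi(m)=1/(1+e^{-m})$, which defines their model, and the \emph{error-function} sigmoid $\phi(m)=\Phi(m\sqrt{\pi/8})$, which they use in calculations. Here $\Phi$ is the distribution function of a standard normal variable $Z$. In all cases $\bF=\nabla J$, with
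\[
J(\bw)=\langle G(\bw\cdot\bz)\rangle-\tfrac\lambda2|\bw|^2,\qquad G(m)=\int_0^m g .
\]
Let $a=\bmu\cdot\bw$ and $b=\bw\cdot\bS\bw$. Gaussian integration by parts gives
\begin{equation}\label{AB}
\bF(\bw)=A\bmu-(\lambda+B\bS)\bw,\qquad A(a,b)=\langle g(a+\sqrt b\,Z)\rangle>0,\qquad B=-\partial_aA .
\end{equation}

For RL, both choices of $g$ are log-concave mixtures of centered Gaussians:
\begin{equation}\label{mix}
g(m)=g_0\,\E_0\big[(2\pi V)^{-1/2}e^{-m^2/2V}\big],\qquad g_0=\int_\RR g,
\end{equation}
where $\E_0$ averages over a random variance $V>0$. For the error function, this follows from the identity \citep{owen}
\[
\Phi(h)\Phi(-h)=\frac1\pi\int_0^1\frac{e^{-h^2(1+x^2)/2}}{1+x^2}\,dx,
\]
which shows that $4/\pi\le V\le8/\pi$. For the logistic sigmoid, $g=2\phi'$, and $\sqrt V/2$ has the Kolmogorov distribution \citep{am,stefanski}. In that case $V$ is unbounded and has mean $\tau=\pi^2/3$.

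For a weight vector with $b>0$, define
\[
\rho=\frac{a^2}{b},\qquad P=\frac{b}{b+V},\qquad Q=1-P .
\]
Let $\E$ and $\E_1$ denote averages over the law of $V$ reweighted by $P^{1/2}e^{-\rho P/2}$ and by $P^{3/2}e^{-\rho P/2}$, respectively, and normalized. Write
\[
p=\E P,\qquad q=1-p,\qquad \bar V=\E_1V=bq/p .
\]
As we derive in the appendix, stability in $d$ dimensions follows from one scalar inequality.

\begin{proposition}\label{crit}
Let $\lambda>0$, and let $\bw$ be a fixed point of the RL flow with either sigmoid. The Jacobian $D\bF(\bw)$ is negative definite if $b=0$, if $\bmu$ is an eigenvector of $\bS$, or if
\begin{equation}\label{criterion}
\Theta:=\E_1\big[(3-\rho P)\,P\,(V/\bar V-1)^2\big]<1+\frac{\rho p^2}{1+\rho pq}.
\end{equation}
Moreover, $\rho\ge|\bmu|^2/\sigma_\parallel^2$ whenever $b>0$.
\end{proposition}

\section*{Learning dynamics in the nonlinear perceptron}

\subsection*{Fixed points of the flow equations}

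We call a fixed point \emph{linearly stable} if its Jacobian is negative definite, and \emph{globally stable} if, in addition, every trajectory converges to it. For SL with $\lambda>0$, a globally stable fixed point exists because $J$ is strongly concave. Our main result, proved in the appendix, concerns RL.

\begin{theorem}\label{main}
Consider the RL flow \eqref{flow} for equally likely classes $\mathcal N(\pm\bmu,\bS)$ with $\bmu\ne0$.
\begin{enumerate}
\item[(a)] For the error-function sigmoid, every $\bS$, and every $\lambda>0$, there is a unique, globally stable fixed point.
\item[(b)] For the logistic sigmoid and every $\lambda>0$, the same holds if $\sigma_\parallel^2\le7|\bmu|^2$. It also holds at any noise level if $\bmu$ is an eigenvector of $\bS$.
\item[(c)] For every $c>7$, there is a nonempty open set of parameters $(\bmu,\bS,\lambda)$, with $d=2$, $\bS$ positive definite, $\lambda>0$ and $\sigma_\parallel^2<c|\bmu|^2$, on which the logistic flow has at least two linearly stable fixed points.
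\item[(d)] For $\lambda=0$ and either sigmoid, there is no fixed point, and $|\bw(t)|\to\infty$ on every trajectory.
\end{enumerate}
\end{theorem}

Part (b) places no restriction on the noise orthogonal to $\bmu$ or on its correlation with the noise along $\bmu$. Part (d) shows that the statement of \citet{sm} does not hold for RL with positive noise and $\lambda=0$. Their conclusion for SL is unaffected.

The constant $7$ comes from the kurtosis $k=3\E_0V^2/(\E_0V)^2$ of the density $g/g_0$. At large $b$, the determinant that controls stability has the sign of $4-k+\rho k/3$. The logistic density has $k=21/5$, so this sign is negative for $\rho<1/7$. The main work in part (b) is to show that no finite $b$ is worse than this limit.

In cases (a) and (b), any ensemble of initial weights with finite second moment satisfies $\mathrm{Cov}(\bw(t))\to0$. Indeed, the first term of $\bF$ is bounded, so $|\bw(t)|\le|\bw(0)|+\mathrm{const}/\lambda$, and dominated convergence applies. \citet{sm} obtained this decay analytically in the zero-noise limit and numerically for isotropic noise.

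\subsection*{Unequal class covariances}

The assumption of a common covariance cannot be dropped, even for the error function. Fix $\lambda>0$, let $\bmu=(1,1)$, and give the two classes covariances $\mathrm{diag}(s,0)$ and $\mathrm{diag}(0,s)$. The RL potential $J$ is then invariant under exchange of the coordinates. By \eqref{mix}, it is at most $g_0(\Phi(2/\sqrt s)-\frac12)$ on the diagonal $w_1=w_2$. For a small fixed $x>0$, however,
\[
J(x,0)\ge\tfrac12G(x)-\tfrac\lambda2x^2>0
\]
for all $s$. For large $s$, the global maximizers of $J$ therefore lie off the diagonal, and there are at least two of them.

\subsection*{Impact of noise on learning time}

We next consider isotropic noise and measure progress by the alignment $\bmu\cdot\bw/|\bw|$, with $|\bmu|=1$. Comparing instantaneous rates at the same $\bw$ does not suffice to compare learning curves, because noise also changes the weight norm along the trajectory. The following result accounts for both effects.

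\begin{theorem}\label{noise}
Let $\bS=\sigma^2\mathbb I$, $|\bmu|=1$ and $\lambda\ge0$. Take either sigmoid, and fix $\bw(0)\ne0$ with alignment in $[0,1)$.
\begin{enumerate}
\item[(a)] For SL, the alignment at each time $t>0$ is strictly increasing in $\sigma\in[0,\infty)$. The time to reach any alignment strictly between the initial value and $1$ is finite and strictly decreasing in $\sigma$.
\item[(b)] For RL, the gain in alignment by a fixed time $t>0$ is positive for every $\sigma$ and is $O(1/\sigma)$ as $\sigma\to\infty$. In particular, sufficiently strong noise gives lower alignment at time $t$ than zero noise.
\end{enumerate}
For initial alignment in $(-1,0)$, the ordering in (a) between any two noise levels is reversed at sufficiently small times.
\end{theorem}

\section*{Discussion}

For Gaussian classes with a common covariance, we have shown that regularized RL in the logistic perceptron has a single attractor when $\sigma_\parallel^2\le7|\bmu|^2$, and that this bound cannot be increased. The error-function flow has a single attractor at every noise level. Thus, although the two sigmoids are numerically close, the difference in their tails can change the qualitative dynamics.

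One limitation is that all of our results concern the flow equations, and hence the limit of vanishing learning rate. Another is that the bound is sharp over the family of covariances rather than for each one. Our bistable examples are strongly anisotropic and weakly regularized, and we have not classified all bistable tasks. Finally, Theorem~\ref{noise} concerns alignment. It does not imply that noise improves classification accuracy, since the Bayes error also grows with $\sigma$.

\appendix

\section*{Derivation of the stability criterion}

In this section, we prove Proposition~\ref{crit}. By \eqref{mix}, $A$ is a mixture of centered Gaussian densities in $a$ with variances $b+V$. Hence $B$ has the sign of $a$. Since $g$ is even and positive,
\begin{equation}\label{radial}
\bw\cdot\bF(\bw)+\lambda|\bw|^2=\langle(\bw\cdot\bz)\,g(\bw\cdot\bz)\rangle\quad\text{also has the sign of }a .
\end{equation}
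As $\bF(0)=g(0)\bmu\ne0$, a fixed point with $\lambda>0$ has $\bw\neq0$, $a>0$ and $B>0$.

Using $\partial_bA=\frac12\partial_a^2A$ in \eqref{AB}, the form $H(\bd)=-\bd\cdot D\bF(\bw)\bd$ is
\begin{equation}\label{hess}
H(\bd)=\bd\cdot(\lambda+B\bS)\bd+B(\bmu\cdot\bd)^2-2\,\partial_a^2A\,(\bmu\cdot\bd)(\bd\cdot\bS\bw)-\partial_a^3A\,(\bd\cdot\bS\bw)^2 .
\end{equation}
It is positive definite on the subspace $\bd\cdot\bS\bw=0$. If $b=0$, this is the whole space. Assume from now on that $b>0$. Differentiating the Gaussian mixture gives
\begin{equation}\label{ders}
\frac BA=\frac{ap}{b},\qquad \frac{\partial_a^2A}{A}=\frac{\E[\rho P^2-P]}{b},\qquad \frac{\partial_a^3A}{A}=\frac{a\,\E[3P^2-\rho P^3]}{b^2}.
\end{equation}
Write $\bmu\cdot\bd=a\alpha$ and $\bd\cdot\bS\bw=b\beta$. The fixed-point equation implies $\lambda\bw\cdot\bd=aA(\alpha-p\beta)$ and $\lambda|\bw|^2=aAq$. By Cauchy--Schwarz,
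\begin{equation}\label{cs}
\bd\cdot(\lambda+B\bS)\bd\ge\lambda\frac{(\bw\cdot\bd)^2}{|\bw|^2}+B\frac{(\bd\cdot\bS\bw)^2}{b}=aA\Big[\frac{(\alpha-p\beta)^2}{q}+p\beta^2\Big].
\end{equation}
Set $u=\alpha-p\beta$, $C=\E(P-p)^2$ and $K=\E[(3-\rho P)(P-p)^2]$. Combining \eqref{hess}--\eqref{cs},
\begin{align}
\frac{H(\bd)}{aA}&\ge\frac{u^2}{q}+p\beta^2+2p\alpha\beta-3\E[P^2]\beta^2+\rho\,\E[P(\alpha-P\beta)^2]\label{form1}\\
&=\Big(\frac1q+\rho p\Big)u^2+2(p-\rho C)\,u\beta+(pq-K)\beta^2 .\label{form2}
\end{align}
Directions with $\beta=0$ were handled above, so $H$ is positive definite whenever
\begin{equation}\label{det}
\Delta:=(1+\rho pq)(pq-K)-q(p-\rho C)^2>0 .
\end{equation}
Convolution preserves log-concavity \citep{prekopa}, so $p-\rho C=-b\,\partial_a^2\log A$ lies in $[0,p]$. It therefore suffices that $(1+\rho pq)(pq-K)>qp^2$, which rearranges to
\[
\frac{K}{pq^2}<1+\frac{\rho p^2}{1+\rho pq}.
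\]
Since $P-p=-qP(V/\bar V-1)$ and $\E_1[\,\cdot\,]=\E[P\,\cdot\,]/p$, we have $K=pq^2\Theta$. This gives the criterion \eqref{criterion}.

If $\bmu$ is an eigenvector of $\bS$, then $\bw=A(\lambda+B\bS)^{-1}\bmu$ and $\bS\bw$ are parallel to $\bmu$. The form $H$ has no cross terms between $\bmu$ and $\bmu^\perp$, and it is positive definite on $\bmu^\perp$. For $\bd=\bw$ we have $\alpha=\beta=1$, and the right-hand side of \eqref{form1} is $q+3\E[PQ]+\rho\E[PQ^2]>0$.

Finally, let $X$ be a random eigenvalue of $\bS$, with probabilities given by the squared coordinates of $\bmu/|\bmu|$ in an orthonormal eigenbasis. Put $Y=(\lambda+BX)^{-1}$ and denote averages over $X$ by a bar. As a function of $X$, the variable $Y$ decreases and $XY$ increases. Chebyshev's covariance inequality, applied twice, gives $\overline{XY^2}\le\overline{XY}\;\overline Y\le\overline X\;\overline Y^{\,2}$. Thus
\[
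\rho=|\bmu|^2\,\overline Y^{\,2}\big/\,\overline{XY^2}\ge|\bmu|^2/\sigma_\parallel^2 .\qquad\qed
\]

\section*{Estimates for the logistic mixing density}

The two classical series for the Kolmogorov distribution \citep[see][]{bpy} give the density of $V$ in the logistic case as
\begin{equation}\label{theta}
\psi(V)=\sum_{j\ge1}(-1)^{j+1}j^2e^{-j^2V/2}
=\sqrt{2\pi}\,V^{-5/2}\sum_{j=1,3,5,\dots}(j^2\pi^2-V)\,e^{-j^2\pi^2/2V}.
\end{equation}
The logistic characteristic function $\pi x/\sinh\pi x$ gives
\begin{equation}\label{laplace}
\E_0e^{-\gamma V/\tau}=\frac1{1+S(\gamma)},\qquad
S(\gamma)=\sum_{k\ge1}\frac{(6\gamma)^k}{(2k+1)!}=\gamma+\frac{3\gamma^2}{10}+\frac{3\gamma^3}{70}+\frac{\gamma^4}{280}+\cdots .
\end{equation}
In particular, $\E_0(V/\tau)^2=7/5$ and $\E_0(V/\tau)^3=93/35$. Define
\[
\ell=(\log\psi)',\qquad \kappa=-V^2\ell',\qquad \chi=\kappa-V\ell .
\]

\begin{lemma}\label{density}
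For all $V,V_1>0$,
\[
0<\kappa(V)\le\frac{12}V,\qquad \kappa(V_1)-\kappa(V)\le12\Big(\frac1{V_1}-\frac1V\Big)_+,\qquad \chi(V)\ge\max\Big(\frac32,\frac7{2V}\Big).
\]
Moreover, $\ell(V)>-1/\tau$ implies $\kappa(V)>3/2$.
\end{lemma}

\begin{proof}
Let $D=-V^2\kappa'$. We first show that
\begin{equation}\label{D}
0<D\le12\ \text{ on }(0,\infty),\qquad D\ge7\ \text{ on }(0,3].
\end{equation}
We use Cauchy's estimates on complex discs of radius $3/4$. They bound the first three derivatives at the center by $4/3$, $32/9$ and $128/9$ times the supremum on the disc.

For $V\le3$, put $z=\pi^2/V\ge\pi^2/3$. The second series in \eqref{theta} equals its first term times $e^{R(z)}$, where
\[
R(z)=\log\Big(1+\sum_{j=3,5,\dots}\frac{j^2z-1}{z-1}\,e^{-(j^2-1)z/2}\Big).
\]
On the disc around $z$, the $j$th fraction has modulus at most $j^2+(j^2-1)/1.539$. The sum thus has modulus at most $290e^{-4z}$, and $|R|\le300e^{-4z}$. Differentiation gives
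\[
V\ell=\frac{z-5}{2}-\frac1{z-1}-zR',\qquad \kappa=z-\frac52+\frac1{(z-1)^2}-(z^2R')',\qquad \frac D{\pi^2}=1-\frac2{(z-1)^3}-(z^2R')''.
\]
For $z\ge\pi^2/3$, we have $2/(z-1)^3<0.167$ and
\[
|(z^2R')''|\le300e^{-4z}\big(\tfrac{128}9(z^2+z)+\tfrac83\big)<0.12 .
\]
Hence $7\le D\le12$. At $V=5/2$, the explicit terms give $\kappa=1.562\ldots$ and $\ell=-0.346\ldots$, and the terms involving $R$ are smaller than $0.003$. Therefore
\begin{equation}\label{point}
\kappa(5/2)>3/2,\qquad \ell(5/2)<-1/\tau .
\end{equation}

For $V\ge3$, put $u=4e^{-3V/2}$. The first series gives $\psi=e^{-V/2}(1-u)e^{\tilde R(V)}$, where
\[
\tilde R(V)=\log\Big(1+\frac1{1-u}\sum_{j\ge3}(-1)^{j+1}j^2e^{-(j^2-1)V/2}\Big).
\]
On the disc around $V$, we have $|u|<0.137$. The term added to $1$ has modulus at most $210e^{-4V}$, and $|\tilde R|\le215e^{-4V}$. Expanding $\log(1-u)$,
\[
D=\frac{27}8V^3\sum_{k\ge1}k\Big(kV-\frac43\Big)u^k+V^3(V\tilde R'''+2\tilde R'').
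\]
The remainder has modulus at most $3570V^4e^{-4V}\le V^4u/2<1.9$. All terms of the sum are positive, and the term $k=1$ contributes at least $\frac{15}8V^4u$, so $D>0$. That contribution is largest at $V=2+2/\sqrt3$, where it is below $7$. The other terms contribute at most $\frac{27}8V^4\sum_{k\ge2}k^2u^k$, which decreases in $V$ and is below $2.5$ at $V=3$. This proves \eqref{D}.

As $V\to\infty$, we have $\kappa\to0$ and $\ell\to-1/2$. Integrating, and using integration by parts for the second identity,
\[
\kappa(V)=\int_V^\infty\frac{D(v)}{v^2}\,dv,\qquad \chi(V)=\frac V2+V\int_V^\infty\frac{D(v)}{v^3}\,dv .
\]
The bounds on $\kappa$ follow. For $V\le3$ we get $\chi\ge\frac7{2V}+\frac V9\ge\frac32$, and for $V\ge3$ we get $\chi\ge\frac V2\ge\max(\frac32,\frac7{2V})$. Both $\ell$ and $\kappa$ decrease, so the last assertion follows from \eqref{point}.
\end{proof}

\begin{lemma}\label{series}
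Let $\gamma,L>0$, and put $P=e^{-L}$, $Q=1-P$ and $U=(e^L-1)/L$. Then
\begin{gather}
P/Q^2\ge1/L^2-1/12,\label{el1}\\
\gamma-S(\gamma)/U\le\tfrac25L^3\big(1/Q-\tfrac27\big),\label{el2}\\
S(2\gamma)\ge2S(\gamma)+3S(\gamma)^2/(5+S(\gamma)).\label{el3}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating the partial-fraction expansion
\[
\frac1Q=\frac1L+\frac12+\sum_{k\ge1}\frac{2L}{L^2+4\pi^2k^2}
\]
gives \eqref{el1}. The expansion also gives $1/Q\ge1/L+1/2$ and $1/U\le1-L/2+L^2/12$.

For \eqref{el2}, first let $L\le4$. Using $S(\gamma)\ge\gamma+\frac3{10}\gamma^2$ and maximizing over $\gamma$,
\[
\gamma-\frac{S(\gamma)}U\le\frac56\Big(U+\frac1U-2\Big)\le\frac56L^2\Big(\frac14+\sum_{k\ge1}\frac{L^k}{(k+3)!}\Big).
\]
The last bracket is convex and is below $3/4$ at $L=4$, so it is at most $\frac14+\frac L8$. On $[0,4]$,
\[
\tfrac56\big(\tfrac14+\tfrac L8\big)\le\tfrac25\big(1+\tfrac{3L}{14}\big)\le\tfrac25L\big(1/Q-\tfrac27\big),
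\]
as required. For $L>4$, the right-hand side of \eqref{el2} exceeds $L^2$, so we may assume $\gamma>L^2$. Since $12\cdot6^k\ge(2k+1)(2k+2)(2k+3)$ for all $k\ge0$,
\[
\frac{S(\gamma)}\gamma\ge\sum_{k\ge0}\frac{6^{k+1}L^{2k}}{(2k+3)!}\ge\frac{\cosh L}2\ge\frac{e^L}4\ge U .
\]
The left-hand side of \eqref{el2} is then nonpositive.

For \eqref{el3}, write $S(\gamma)=\sum_{k\geq 1} s_k\gamma^k$. The coefficient of $\gamma^k$ in $(5+S(\gamma))(S(2\gamma)-2S(\gamma))-3S(\gamma)^2$ is
\[
5(2^k-2)s_k+\sum_{i+j=k,\ i,j\ge1}(2^{i-1}+2^{j-1}-5)s_is_j .
\]
For $k=1,2,3,4$ it equals $0$, $0$, $3/35$, $4/25$. For $k\ge5$ every term is positive.
\end{proof}

\section*{Fixed point analysis}

We now prove Theorem~\ref{main}. For $\lambda>0$, trajectories are bounded and $\bF=\nabla J$, so their limit sets are connected sets of fixed points. Suppose that every fixed point is linearly stable. The fixed points are then isolated, and every trajectory converges to one of them. Their basins are disjoint open sets covering $\RR^d$, so there is exactly one. By Proposition~\ref{crit}, parts (a) and (b) thus reduce to verifying \eqref{criterion}, where in (b) we may assume $\rho\ge1/7$.

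\subsection*{The error-function sigmoid}

With $v=4/\pi$, we have $(V-v)(2v-V)\ge0$. Hence $\E_1V^2\le3v\bar V-2v^2\le\frac98\bar V^2$. It follows that $\Theta\le3/8<1$, which proves (a).

\subsection*{The logistic sigmoid}

We use the crossing criterion of \citet{kn}; see \citet{whitt} for its use with log-concave density ratios. Suppose that $X$ and $X'$ have positive densities on the same interval and equal finite means, and that the set where the density of $X$ is larger is an interval. Then the mean of $h(X)$ is at most that of $h(X')$ for every convex $h$. To see this, note that equality of the means forces that interval, if nonempty, to have two interior endpoints. After subtracting from $h$ its chord through these endpoints, the product with the difference of the densities is everywhere nonpositive.

\paragraph{Case 1: $\bar V>\tau$.}
The weight defining $\E_1$ has logarithmic derivative $-k(V)$, where
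\[
k(V)=\frac{3-\rho P}{2(b+V)},\qquad k'(V)=\frac{\rho P-3/2}{(b+V)^2}.
\]
If $\rho\le3$, this weight decreases, which would give $\bar V\le\tau$. Hence $\rho>3$.

Compare the law of $V$ under $\E_1$ with the exponential law of mean $\bar V$. The logarithm of the density ratio has derivative $\ell-k+1/\bar V$. At any zero of this derivative, its slope $\ell'-k'$ is negative. For $\rho P\ge3$, this follows from $\ell'<0<k'$. For $\rho P<3$, we have $\ell=k-1/\bar V>-1/\tau$, and Lemma~\ref{density} gives
\[
\ell'-k'<-\frac3{2V^2}+\frac3{2(b+V)^2}<0 .
\]
The density ratio is therefore unimodal, and the crossing criterion gives $\E_1(V/\bar V-1)^2\le1$. Since $(3-\rho P)P\le9/(4\rho)<3/4$, we obtain $\Theta<1$.

\paragraph{Case 2: $\bar V\le\tau$.}
Choose $\gamma>0$ with $S(\gamma)=q/p=\bar V/b$. Let $V_0$ have density $\psi$, and set
\[
L_0=\gamma V_0/\tau,\qquad P_0=e^{-L_0},\qquad Q_0=1-P_0 .
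\]
By \eqref{laplace}, $\E_0P_0=p$. We compare $P$ under $\E$ with $P_0$, whose moments are explicit.

Under $\E$, the variable $L=-\log P$ has density proportional to $\psi(V)\exp(L/2-\rho e^{-L}/2)$, where $V=b(e^L-1)$. Since $dV/dL=V/Q$, the second derivative of its log-density is
\[
-\frac{P\kappa(V)}{Q^2}-\frac{\chi(V)}Q-\frac{\rho P}2 .
\]
For $L_0$, the corresponding derivative at $L$ is $-\kappa(V_1)/L^2$, where $V_1=\tau L/\gamma$. From $S(\gamma)\le\tau/b$ and \eqref{el2},
\[
\tau\Big(\frac1{V_1}-\frac1V\Big)\le\frac{\gamma-S(\gamma)/U}{L}\le\frac25L^2\Big(\frac1Q-\frac27\Big).
\]
Lemma~\ref{density} gives $24/(5\tau)<3/2\le\chi$ and $\kappa/12\le2\chi/7$. Together with its bound on $\kappa(V_1)-\kappa(V)$ and with \eqref{el1}, this yields
\[
\frac{\kappa(V_1)}{L^2}\le\frac{\kappa(V)}{L^2}+\chi(V)\Big(\frac1Q-\frac27\Big)
\le\kappa(V)\Big(\frac1{L^2}-\frac1{12}\Big)+\frac{\chi(V)}Q
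\le\frac{P\kappa(V)}{Q^2}+\frac{\chi(V)}Q .
\]
The ratio of the density of $L$ to that of $L_0$ is thus log-concave, and the crossing criterion applies to $P$ and $P_0$. The function $h(x)=(3-x/7)(x-p)^2$ is convex on $[0,1]$. Since $\rho\ge1/7$,
\begin{equation}\label{compare}
pq^2\Theta=K\le\E h(P)\le\E_0h(P_0).
\end{equation}

It remains to bound two moments. By \eqref{laplace} and \eqref{el3}, $\E_0P_0^2\le p(5p+q)/(5+pq)$, so
\begin{equation}\label{var}
C_0:=\Var P_0\le\frac{pq^2(1+p)}{5+pq}\le\frac{pq^2(2-q)}5 .
\end{equation}
Next, $Y=Q_0/q$ and $W=V_0/\tau$ both have mean $1$. The ratio $Y/W$ decreases in $W$, so $Y-W$ changes sign once, from positive to negative, at some value $W_*$. Since $Y^2+YW+W^2$ increases in $W$, we have $Y^3-W^3\le3W_*^2(Y-W)$. Averaging gives $\E_0Q_0^3\le\frac{93}{35}q^3$. Therefore
\begin{equation}\label{third}
\E_0h(P_0)=\frac{20}7C_0+\frac{\E_0Q_0^3-q^3-2qC_0}7\le\frac{20-2q}7C_0+\frac{58}{245}q^3 .
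\end{equation}

If $q\ge1/3$, then \eqref{compare} and \eqref{var} give $\Theta\le3C_0/(pq^2)\le1$, and \eqref{criterion} holds. If $q<1/3$, then \eqref{compare}--\eqref{third} give
\[
\Theta\le\frac{(20-2q)(2-q)}{35}+\frac{58q}{245p}\le\frac87-\Big(\frac{24}{35}-\frac2{105}-\frac{87}{245}\Big)q=\frac87-\frac{229}{735}q .
\]
The right-hand side of \eqref{criterion} increases in $\rho$, so it is at least
\[
1+\frac{p^2}{7+pq}\ge1+\frac{1-2q}{7+q}\ge\frac87-\frac{225}{735}q .
\]
As $q>0$, the criterion holds strictly. This proves (b).

\subsection*{Bistability above the bound}

Fix $\rho\in(1/c,1/7)$, set $a=\sqrt{\rho b}$, and let $b\to\infty$. The weight defining $\E$ is bounded and tends to a positive constant, while $bQ\le V$ and $bQ\to V$. By dominated convergence,
\[
bq\to\tau,\qquad C/q^2\to\tfrac25,\qquad K/q^2\to\tfrac25(3-\rho).
\]
Hence the determinant \eqref{det} satisfies
\[
\frac\Delta{q^2}\to1+\rho-\frac25(3-\rho)=\frac{7\rho-1}5<0 .
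\]
Fix $b$ so large that $\Delta<0$ and $p^2\rho>1/c$. Then choose $(\alpha,\beta)$ at which the form \eqref{form2} is negative.

We construct a task with a fixed point at these values of $a$ and $b$. For small $\lambda>0$, take
\[
\bS=\mathrm{diag}(1,0),\qquad \bw=\Big(\sqrt b,\ \sqrt{aAq/\lambda-b}\Big),\qquad \bmu=(\lambda+B\bS)\bw/A .
\]
Using $Bb=aAp$, we find $\bmu\cdot\bw=a$ and $\bw\cdot\bS\bw=b$, so $\bw$ is a fixed point. As $\lambda\to0$, we have $\bmu\to(p\sqrt\rho,0)$, and thus $\sigma_\parallel^2/|\bmu|^2\to1/(p^2\rho)<c$.

The vectors $\bmu$ and $\bS\bw$ are independent, so there is a $\bd$ with $\bmu\cdot\bd=a\alpha$ and $\bd\cdot\bS\bw=b\beta$. For this $\bd$,
\[
\bd\cdot(\lambda+B\bS)\bd=(B+\lambda)b\beta^2+\frac{(aA\alpha-(B+\lambda)b\beta)^2}{aAq-\lambda b},
\]
which tends to the right-hand side of \eqref{cs}. Hence $H(\bd)<0$ for small $\lambda$. Since $H$ is positive on the line orthogonal to $\bS\bw$, the fixed point is a nondegenerate saddle. It persists under small changes of the parameters, so we may make $\bS$ positive definite while keeping $\sigma_\parallel^2<c|\bmu|^2$.

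We next arrange that all fixed points are nondegenerate. At a fixed point, varying $\bmu$ in a direction $\mathbf v\perp\bw$ changes $\bF$ at rate $A\mathbf v$, and $\partial_\lambda\bF=-\bw\ne0$. Thus $0$ is a regular value of $\bF$ as a function of $(\bw,\bmu,\lambda)$. By the parametric form of Sard's theorem, all fixed points are nondegenerate for almost every $(\bmu,\lambda)$. Choose such parameters close enough to retain the saddle and the noise bound.

The field points inward on a large circle, so the signs of $\det D\bF$ over the fixed points sum to $1$. The saddle contributes $-1$, so at least two fixed points have positive determinant. At each of them, $H$ has a positive direction by \eqref{hess}, and is therefore positive definite. Both stable points persist on an open set of parameters. This proves (c).

\subsection*{Zero regularization}

For $\lambda=0$, a fixed point must have $a=0$ by \eqref{radial}. But then $B=0$ and $\bF=A\bmu\ne0$, so there is none. Since $J$ is now bounded, $\int_0^\infty|\bF(\bw(t))|^2dt<\infty$. The speed $|\bF|$ is also bounded. A trajectory that visited a fixed ball at arbitrarily late times would therefore spend infinite time in a larger closed ball. On that ball $|\bF|$ is bounded away from zero, a contradiction. This proves (d). \qed

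\section*{Learning time analysis}

Finally, we prove Theorem~\ref{noise}. Let $v>0$ be the length of the component of $\bw$ orthogonal to $\bmu$, and put $r=a/v$ and $\varepsilon=1/v$. The alignment is $r/\sqrt{1+r^2}$. For both learning rules, \eqref{AB} gives
\begin{equation}\label{polar}
\frac{dr}{dt}=\varepsilon A,\qquad \frac{d\log\varepsilon}{dt}=\sigma^2B+\lambda .
\end{equation}

For SL, let $\xi$ have density $\phi'$ and be independent of $Z$, and put $s=\sigma\sqrt{1+r^2}$. Then
\[
A=\Pr(\varepsilon\xi+sZ>r),
\]
and $h=B/(\varepsilon A)$ is the hazard rate of $\varepsilon\xi+sZ$ at $r$. Regarding $A$ and $h$ as functions of $(r,\varepsilon,s)$, we need three facts for $r\ge0$.

\emph{(i) $A$ is nondecreasing in $\varepsilon$ and in $s$.} For both sigmoids, $\xi$ is a centered Gaussian with a possibly random variance $V'$. Thus $A$ is an average of $\Phi(-r/\sqrt{\varepsilon^2V'+s^2})$.

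\emph{(ii) For $s>0$, $h$ is nonincreasing in $\varepsilon$.} The logarithmic derivative at $r$ of the density of $\varepsilon\xi+sZ$ is $-r/s^2$ plus the mean of $(x/s^2)\tanh(rx/s^2)$ under the weight
\[
\cosh(rx/s^2)\,e^{-x^2/2s^2}\,\phi'(x/\varepsilon),\qquad x>0 .
\]
The function $-x\phi''(x)/\phi'(x)$, which equals $x\tanh(x/2)$ or $\pi x^2/8$, is increasing. Raising $\varepsilon$ therefore multiplies the weight by an increasing function of $x$, and cannot lower this logarithmic derivative at any $r\ge0$. Since $1/h$ is the integral of the density over $[r,\infty)$ divided by its value at $r$, the claim follows.

\emph{(iii) $s^2h$ is strictly increasing in $s\ge0$.} Let $\phi_\pm(x)=\phi((\pm x-r)/\varepsilon)$. For $s>0$, Gaussian integration by parts shows that $s^2h$ is the mean of
\[
x\,\frac{\phi_+(x)-\phi_-(x)}{\phi_+(x)+\phi_-(x)}
\]
under the weight $(\phi_++\phi_-)e^{-x^2/2s^2}$ on $x>0$. The displayed function is positive and strictly increasing, and raising $s$ multiplies the weight by a strictly increasing function.

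By \eqref{polar}, $\varepsilon$ never decreases. By (i), $dr/dt$ is then bounded away from zero while $r$ stays bounded, so every value $r>r(0)$ is reached in finite time. Using $r$ as the independent variable and setting $n=\log\varepsilon-\lambda t$, we obtain
\begin{equation}\label{coop}
\frac{dn}{dr}=\sigma^2h,\qquad \frac{d(-t)}{dr}=-\frac1{\varepsilon A},\qquad \varepsilon=e^{n+\lambda t}.
\end{equation}
By (i) and (ii), this system is cooperative in $(n,-t)$: each right-hand side is nondecreasing in the other variable. By (i) and (iii), both are nondecreasing in $\sigma$. Kamke's comparison theorem states that a subsolution of a smooth cooperative system stays componentwise below the solution with the same initial value \citep[see][]{walter}. For $\sigma_1<\sigma_2$, it gives $n_1\le n_2$ and $t_1\ge t_2$.

Both inequalities are strict for $r>r(0)$. If $n_1=n_2$ at such a point, their derivatives must agree there. But then $\varepsilon_2\le\varepsilon_1$, and (ii) and (iii) give $n_2'>n_1'$. Hence $n_1<n_2$. Likewise, if $t_1=t_2$ at such a point, their derivatives must agree, whereas $\varepsilon_2>\varepsilon_1$ and (i) give $t_2'<t_1'$. Thus $t_2(r)<t_1(r)$, and inverting these increasing functions proves (a).

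If $r(0)<0$, the formula in (i) shows that the initial value of $dr/dt$ is strictly decreasing in $\sigma$. This proves the final assertion of the theorem.

For RL, \eqref{polar} shows that $r$ strictly increases, so $a\ge0$ throughout. By \eqref{radial}, $|\bw(t)|\ge e^{-\lambda t}|\bw(0)|$. The angle $\vartheta$ between $\bw$ and $\bmu$ satisfies $d\vartheta/dt=-A\sin\vartheta/|\bw|$, and $A\le g_0/(\sqrt{2\pi}\,\sigma|\bw|)$. Therefore
\[
0<\vartheta(0)-\vartheta(t)\le\frac{g_0\,t\,e^{2\lambda t}}{\sqrt{2\pi}\,\sigma\,|\bw(0)|^2},
\]
which proves (b). \qed

\end{document}
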